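# Universally Optimal PAC Reinforcement Learning: The Price of No Regret and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-dependent analyses of PAC reinforcement learning have mostly been judged by their coefficient of $\log 1/\delta$. At a constant confidence level, the best achievable sample complexity has been unknown even when the dynamics are given. We compare a learner, on each transition kernel, with the best learner designed for that kernel, taking the worst case over rewards. A single algorithm that does not know the kernel matches this benchmark on every tabular MDP and at every confidence level, up to horizon factors, logarithms and a lower-order term.

At constant confidence, we then show that the online-to-batch conversion is always within a factor $\sqrt S$ of optimal, and that every low-regret algorithm can be made to lose this factor. The saving comes from evaluating regions of the MDP on random subsamples of their states, without learning how to act there. Finally, under standard complexity assumptions, every polynomial-time learner loses an almost polynomial factor, even with two actions, logarithmic horizon and known dynamics. Tabular reinforcement learning thus has a computational–statistical gap at constant confidence.

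## 1 Introduction

A PAC learner explores an MDP until it can name an $\epsilon$-optimal policy with probability $1-\delta$. In the worst case over all MDPs, nothing does much better than running a low-regret algorithm and averaging its policies. Wagenmaker, Simchowitz and Jamieson (2022) showed that this fails on particular instances. They set the goal of describing the difficulty of an MDP at finite $\epsilon$ and $\delta$.

Later work has largely clarified the limit $\delta\to0$. That limit says little about $\delta=0.1$, where the sharpest upper bounds pay for a union bound over policies and can exceed the lower bounds by a factor of $S$. Our question is the following.

> *At constant confidence, how well can a learner exploit the dynamics of the MDP it faces? How much of this is available to low-regret algorithms, and how much to algorithms that run in polynomial time?*

Our benchmark is $L(P,\epsilon,\delta)$, the number of episodes needed by the best learner that is given the kernel $P$ and must succeed for all rewards. Following the usage in graph algorithms (Haeupler et al., 2024), we call a learner *universally optimal* if it matches this benchmark for every $P$.

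### 1.1 Our Contributions

- *A universally optimal algorithm.* One algorithm, with no knowledge of $P$, uses $\widetilde O(H^2)\,L(P,\epsilon,\delta)$ episodes plus a term of order $1/\epsilon$ (Theorem 2).
- *The exact price of no regret.* On every kernel, the online-to-batch conversion of an optimistic algorithm is within $\widetilde O(H^2\sqrt S)$ of the benchmark. On some kernels, every low-regret algorithm loses $\widetilde\Omega(\sqrt S)$, however its data are used (Theorems 3 and 5).
- *A computational–statistical gap.* Unless NP has randomized quasi-polynomial algorithms, no polynomial-time learner comes within $2^{(\log S)^{1-\gamma}}$ of the benchmark, for any $\gamma>0$. No efficiently computable complexity measure approximates it that well either (Theorem 6).

**A Motivating Example.** Arrange $S=q^2$ states in a grid. The agent selects a row or a column, lands in a uniformly random cell of that line, and plays a two-armed bandit there. Solving all the bandits takes about $S/\epsilon^2$ episodes.

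The final policy uses only one line, however, so for the other lines it is enough to know the average optimal reward. Solving the bandits in one random column costs $q/\epsilon^2$ episodes and reveals a uniformly random cell of *every* row. Random columns therefore evaluate all the rows, and random rows evaluate all the columns. A low-regret algorithm cannot do this when the columns pay badly.

**Proposition 1 (Informal).** *On the grid, $\widetilde O(\sqrt S/\epsilon^2)$ episodes suffice for all rewards, while low-regret algorithms need $\widetilde\Omega(S/\epsilon^2)$.*

The upper bound makes no use of suboptimality gaps, and holds when they all vanish.

### 1.2 Organization

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines the benchmark and gives the results that hold for every kernel. Section 5 gives the separations for low-regret and polynomial-time learners. Section 6 describes the algorithms and proof ideas, and Section 7 lists open problems. Full proofs are in the appendices.

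## 2 Related Work

**Instance-Dependent PAC Bounds.** MOCA (Wagenmaker et al., 2022) attains the gap-visitation complexity. PEDEL (Wagenmaker and Jamieson, 2022) and PERP (Narang et al., 2024) use policy gaps and experimental design, at the cost of a factor $\log|\Pi|$ for the policy class $\Pi$. On the grid with constant rewards, all three bounds are at least of order $S/\epsilon^2$. Nearly matching bounds are known for deterministic MDPs (Tirinzoni et al., 2022) and, up to $\log|\Pi|$, for contextual bandits (Li et al., 2022). Wagenmaker et al. (2022) and Li et al. (2022) separate regret from PAC learning on particular reward functions. Our separation holds for the worst case over rewards, and we determine its largest possible size.

**The High-Confidence Limit.** Al-Marjani et al. (2023) prove a lower bound as $\delta\to0$ and ask whether an efficient algorithm can match it. Kone and Jamieson (2026) give a posterior sampling method that is asymptotically optimal for exact identification. Theorem 6 concerns the corresponding computational question at constant $\delta$.

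**Moderate Confidence.** For bandits, this regime is studied by Simchowitz et al. (2017) and Aronow et al. (2026). Katz-Samuels et al. (2020) replace the union bound in linear bandits by a Gaussian width. The closest precedent for the grid is due to Maiti et al. (2026), who construct a linear bandit in which adaptive norm estimation beats every fixed design by a polynomial factor.

**Evaluating Without Learning.** Optimal values can be cheaper to estimate than optimal policies (Kearns et al., 2002; Kong et al., 2020). Our estimator is multilevel Monte Carlo (Giles, 2008; Giles and Goda, 2019). The corresponding lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011). Our addition is that, without a generative model, the dynamics decide which subsamples can be collected, and finding a good subsample is NP-hard.

**Exploration Objectives.** Zhang et al. (2021) proposed Rényi entropy as an objective for reward-free exploration. Our reduction to known dynamics uses the policy cover of Jin et al. (2020) and potential-based reward shaping (Ng et al., 1999).

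## 3 Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\widetilde O,\widetilde\Omega$ hide polylogarithmic factors in all parameters. We write $\log$ for the base 2 logarithm and $\mathrm{hel}(p,q)=\|\sqrt p-\sqrt q\|_2$.

**Markov Decision Processes.** There are $S$ states, $A\ge2$ actions, $H$ steps and a fixed initial state $s_1$. A triple $x=(h,s,a)$ yields a reward in $[0,1]$ with mean $r(x)$ and, independently, a next state drawn from $P(x)$. We write $Pf(x)$ for the mean of $f$ under $P(x)$.

Policies are Markov and may be stochastic. The probabilities that $\pi$ visits $x$, and visits $s$ at step $h$, are $w^\pi(x)$ and $w_h^\pi(s)$. The vectors $w^\pi$ form the convex hull of those of the deterministic policies, and history-dependent policies add no new vectors. With gaps $\Delta(x)=V_h^\star(s)-r(x)-PV^\star_{h+1}(x)$, we have $V^\star-V^\pi=\mathbb E^\pi\sum_h\Delta(x_h)$.

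**PAC Reinforcement Learning Problem.** A learner chooses a policy before each episode, possibly at random. After $\tau$ episodes it returns a policy $\widehat\pi$. It succeeds if $V^\star-V^{\widehat\pi}\le\epsilon$.

**Concentration.** Let $I_t\in\{0,1\}$ have conditional means $p_t$. Both $\exp(\sum I_t-2\sum p_t)$ and $\exp(\frac12\sum p_t-\sum I_t)$ are supermartingales. So with probability $1-2e^{-\iota}$, at all times,
$$\tfrac12\sum p_t-\iota\le\sum I_t\le2\sum p_t+\iota.\tag{3.1}$$
Combining this with Hoeffding's inequality, $T$ episodes of a fixed policy $\rho$ give, with probability $1-\delta$,
$$|\widehat r(x)-r(x)|\le\sqrt{\frac{C\ln(SAHT/\delta)}{T\,w^\rho(x)}}\quad\text{for all }x.\tag{3.2}$$

## 4 Universally Optimal PAC Policy Identification

**Definition 4.1 (Kernel Complexity).** $L(P,\epsilon,\delta)$ is the least $T$ such that some learner, which may depend on $P$, plays $T$ episodes and succeeds with probability at least $1-\delta$ for all reward distributions. We write $L(P,\epsilon)=L(P,\epsilon,1/10)$.

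**Theorem 2.** *There is an algorithm, TRANSFER, with the following guarantee for all $\epsilon,\delta\in(0,1/2)$. On every MDP, without being given $P$, with probability at least $1-2\delta$ it returns an $\epsilon$-optimal policy after at most*
$$CH^2\log\frac{SAH}{\epsilon}\cdot L(P,\epsilon,\delta)+\frac{\mathrm{poly}(S,A,H,\log\frac1{\epsilon\delta})}{\epsilon}$$
*episodes.*

TRANSFER is not computationally efficient. Theorem 6 shows that this is unavoidable.

### 4.1 Interpreting the Complexity

Define the *effective number of states*
$$\Phi(P)=\max_h\max_\pi\Big(\sum_s\sqrt{w_h^\pi(s)}\Big)^2\in[1,S].$$
Its logarithm is the largest Rényi entropy of order $1/2$ of an attainable state distribution. It can be computed by concave maximization.

**Theorem 3.** *For every kernel $P$ and every $\epsilon\le1/(1280S^2)$,*
$$c\,\frac{A\,\Phi(P)}{\sqrt S\,\epsilon^2}\ \le\ L(P,\epsilon)\ \le\ \widetilde O\Big(\frac{H^2A\,\Phi(P)}{\epsilon^2}\Big).$$
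*The upper bound holds for all $\epsilon\in(0,1)$. It is attained by the online-to-batch conversion of an optimistic algorithm that, given $P$, runs in polynomial time and has regret $\widetilde O(H\sqrt{A\Phi(P)K})$ over $K$ episodes.*

For larger $\epsilon$, the upper bound is itself at most $\mathrm{poly}(S,A,H)/\epsilon$.

The quantity $\Phi$ also has an exact meaning. Call a learner *reward-oblivious* if the policies it plays do not depend on the rewards it sees.

**Proposition 4.** *For every $P$ and $\epsilon\le1/(1280S^2)$, the analogue of $L(P,\epsilon)$ for reward-oblivious learners lies between $cA\Phi(P)/\epsilon^2$ and $\widetilde O(H^2A\Phi(P)/\epsilon^2)$.*

**Remark 4.1 (An Efficient Variant).** Running the optimistic algorithm inside TRANSFER gives a polynomial-time learner for unknown $P$ with leading term $\widetilde O(H^4A\Phi(P)/\epsilon^2)$. See the end of Appendix A.

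**Remark 4.2 (Scope).** The benchmark takes the worst case over rewards, so Theorem 2 does not adapt to large gaps. The same feature strengthens the negative results below. The fast learners they use work for all rewards at once, so the separations also hold against benchmarks that take the worst case over fewer rewards.

## 5 Low-Regret and Polynomial-Time Algorithms are Suboptimal for PAC

All our instances have actions $\{0,1\}$. To *choose among $n$ options* means to walk down a deterministic binary tree of depth $\lceil\log n\rceil$, in which every leaf carries an option and every option appears.

**Definition 5.1 (Row Kernel).** In a row kernel, the states at step $H$ are the *cells* $(i,j)\in[m]\times\mathbb Z_k$, possibly together with a sink. Action $0$ at step $1$ enters the *row branch*. There the agent chooses a row $i$, waits in a chain of states if necessary, and arrives at step $H$ in a uniformly random cell of row $i$. Action $1$ at step $1$ enters the *probe branch*, which is arbitrary.

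**Instance Class 5.1 (Grid).** Let $m=k=q$ be a power of two. In the probe branch, the agent chooses a column and arrives in a uniformly random cell of it. Here $S=q^2$ and $H=\log q+2$.

Following Wagenmaker et al. (2022), an algorithm has *low regret* if its expected regret over $K$ episodes is at most $C_1K^\alpha+C_2$ for some $\alpha<1$. We require this for all $K$ and all rewards on the given kernel. The algorithm may know $P$ and $K$, and $C_1,C_2$ may depend on $P$.

**Theorem 5.** *On the grid with $q$ sufficiently large, $L(P,\epsilon)=\widetilde O(\sqrt S/\epsilon^2)$. Suppose a low-regret algorithm is run for $K$ episodes, and some rule applied to its data succeeds with probability $9/10$ for all rewards. Then, for all sufficiently small $\epsilon$,*
$$K\ge\frac{cS}{\epsilon^2\log^4S}.$$

The grid has $\Phi(P)=S$, so the factor $\sqrt S$ in Theorem 3 is tight.

We turn to computation. Call a learner *efficient* if, given a rational kernel and $\epsilon$, it runs in time polynomial in its input length, $1/\epsilon$ and the number of episodes played. Call it *$R$-competitive* if there are constants $c_1$ and $c_2<2$ such that, on every MDP with $A=2$ and $H\le2\log S$, with probability at least $4/5$ it succeeds within
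$$R(S)\,L(P,\epsilon)+S^{c_1}\epsilon^{-c_2}$$
episodes.

**Theorem 6.** *No efficient learner is $R$-competitive in any of the following cases.*

1. *$R(S)=(\log S)^\gamma$ for any $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *$R(S)=2^{(\log S)^{1-\gamma}}$ for any $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*
3. *$R(S)=S^\gamma$ for some $\gamma>0$, if the Projection Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*Under the same assumptions, $L(P,\epsilon)$ cannot be approximated within these factors in time polynomial in the input length and $1/\epsilon$.*

## 6 Algorithms and Proof Sketch

### 6.1 Algorithm Intuition

**Moving Transition Error into the Rewards.** A warm-up of order $1/\epsilon$ episodes determines the kernel and the optimal values only to accuracy about $\sqrt\epsilon$. Let $Q$ and $\bar V$ be such estimates. The first-order effect of replacing $P$ by $Q$ is $(P-Q)\bar V$. We can sample this quantity without bias and treat it as part of the reward. What remains is a product of two errors, of order $\epsilon$. A learner designed for $Q$ can therefore be used on $P$, and we pick the easiest $Q$ consistent with the data.

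**Two Sources of Difficulty.** If a deterministic policy spreads over $k$ states, acting well on them costs $k/\epsilon^2$. If such policies together cover $S$ states, choosing among them costs $(S/k)/\epsilon^2$. The larger of the two costs is at least $\sqrt S/\epsilon^2$. Hölder's inequality extends this to every kernel.

**Subsampling States.** A learner can pay the sum of these two costs, instead of $S/\epsilon^2$, if it can concentrate its visits on one random state from each option. Let $V_H^\star(s)=\max_a r(H,s,a)$.

**Lemma 6.1.** *Let $p_1,\dots,p_m$ be distributions on states. Suppose the learner can jointly sample a policy $\rho$ and states $X_1,\dots,X_m$ such that $X_i\sim p_i$ and $w_H^\rho(X_i)\ge1/B$ for all $i$. Then $\widetilde O(AB/\epsilon^2)$ episodes suffice to estimate every $\langle p_i,V_H^\star\rangle$ within $\epsilon$, with probability $1-\delta$.*

**Concentration is Necessary.** On a row kernel, define the *focus* of a policy by
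$$\lambda(\pi)=\sum_i\max_jw_H^\pi(i,j).$$
Lightly sampled cells reveal only low moments of the distribution of means in a row, and these moments do not determine the value of the row.

**Lemma 6.2.** *Take a row kernel with $k\ge m\ge C$, and let $\epsilon\le1/k$. There is an efficiently samplable prior on rewards under which entering the probe branch loses at least $3/4$, and for which the following holds. Suppose that, for all rewards, a learner returns a policy that is not $\epsilon$-optimal with probability at most $1/5$. Then under this prior, for every $T$,*
$$\Pr[\tau\le T]\le\frac14+\frac{C\epsilon^2\log^4k}{m}\,\mathbb E\sum_{t\le\min(\tau,T)}\lambda(\pi_t).$$

For Theorem 6, we build a probe branch whose largest focus is proportional to the value of a Label Cover instance.

### 6.2 Detailed Algorithm Description

Let $\Lambda=\mathrm{poly}(S,A,H)$ and $\zeta=\epsilon/\mathrm{poly}(S,A,H)$, with the polynomials fixed in Appendix A. Set
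$$\beta=CS\ln\frac{SAH}{\zeta\delta},\qquad n=\lceil\beta/\zeta\rceil,\qquad M=\lceil128H^2\ln(2/\zeta)\rceil.$$

We use Theorem 3.3 of Jin et al. (2020). In $\mathrm{poly}(S,A,H,\log\frac1{\zeta\delta})/\zeta$ episodes and polynomial time, it produces a mixture of policies $\pi_0$ whose visitation probabilities $\mu$ satisfy, with probability $1-\delta/4$,
$$\max_\pi w^\pi(x)\le2SAH\,\mu(x)+\zeta\quad\text{for all }x.\tag{6.1}$$

**Algorithm 1 (TRANSFER).**

1. Compute $\pi_0$ and play it $n$ times. Record the counts $n(x)$ and empirical estimates $\widehat P,\widehat r$, chosen arbitrarily where $n(x)=0$.
2. Among kernels $Q$ with $n(x)\,\mathrm{hel}^2(Q(x),\widehat P(x))\le\beta$ for all $x$, choose one minimizing $L(Q,\epsilon,\delta)$. Let $\mathfrak A$ be a learner attaining this value.
3. Let $\bar V,\bar\pi,\bar\Delta$ be the optimal values, a greedy policy and the gaps of $(Q,\widehat r)$. Let $\mathcal X=\{x:n(x)\ge\Lambda\beta\}$.
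4. From now on, store each observed pair $(R,s')$ in a queue for its triple. Play $\pi_0$ another $nM$ times.
5. Run $\mathfrak A$. When it requests $\pi$, play $\pi$ for $8M$ episodes and $\pi_0$ for $M$ episodes. Then show $\mathfrak A$ a trajectory of $\pi$ simulated from $Q$. At each $x$ on it, report the reward
$$\mathrm{clip}_{[0,1]}\Big(\tfrac12+4\widehat d-4\min\{\bar\Delta(x),\tfrac1{32}\}\Big).$$
Here $\widehat d=0$ if $x\notin\mathcal X$. Otherwise $\widehat d$ is the average of $R+\bar V_{h+1}(s')-\widehat r(x)-Q\bar V_{h+1}(x)$ over the next $M$ entries of the queue. Abort if the queue is too short.
6. Modify the output of $\mathfrak A$ so that it switches permanently to $\bar\pi$ as soon as it proposes an action with $\bar\Delta>1/32$. Return a Markov policy $\widehat\pi$ with the same visitation probabilities under $Q$.

## 7 Conclusion

At constant confidence, universal optimality is statistically achievable. Insisting on low regret costs a factor $\sqrt S$, and insisting on polynomial time costs at least an almost polynomial factor. Three questions remain open.

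- The best competitive ratio in polynomial time lies between $2^{(\log S)^{1-\gamma}}$ and about $\sqrt S$. We do not determine it.
- Theorem 6 rules out a tractable formula for $L$ in general. For which families of kernels is there one?
- TRANSFER can be interleaved with a gap-dependent algorithm to obtain the better of the two bounds. Can elimination and subsampling together beat both?

## A Proof of Theorem 2

Write $O_*(\zeta)$ for a quantity bounded in absolute value by $\mathrm{poly}(S,A,H)\,\zeta$, where the polynomial does not depend on $\zeta$ or $\delta$. We choose $\zeta$ last.

**Good Event.** With probability $1-\delta/2$, (6.1) holds and, for all $x$,
$$n(x)\,\mathrm{hel}^2(\widehat P(x),P(x))\le\beta,\qquad n(x)(\widehat r(x)-r(x))^2\le\beta,\qquad \tfrac12n\mu(x)-\beta\le n(x)\le2n\mu(x)+\beta.$$
The first bound uses $\mathrm{hel}^2\le\mathrm{KL}$ and the method of types, which gives $\Pr[\mathrm{KL}\ge t]\le(j+1)^Se^{-jt}$ for $j$ samples. The second is Hoeffding's inequality. Both use a union bound over $j\le n$. The third is (3.1).

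Condition on this event. Then $P$ is a candidate in step 2, so $L(Q,\epsilon,\delta)\le L(P,\epsilon,\delta)$. Step 5 uses at most $9M\,L(P,\epsilon,\delta)$ episodes, and steps 1 and 4 give the additive term. It remains to prove correctness.

**Comparing $P$ and $Q$.** Let $e(x)=\mathrm{hel}(P(x),Q(x))+|\widehat r(x)-r(x)|$. Then $e(x)^2\le9\min\{1,\beta/n(x)\}$. Since $\mu(x)\le2(n(x)+\beta)/n$, we get $\mu(x)e(x)^2\le36\zeta$. By (6.1), $\mathbb E_P^\pi\sum_he(x_h)^2=O_*(\zeta)$ for all $\pi$.

Consider the hybrid trajectory laws that use $P$ up to some step and $Q$ afterwards. The squared Hellinger distance between consecutive hybrids is at most $\mathbb E^\pi_Pe(x_h)^2$. So for some $\xi=O_*(\zeta)$, the trajectory laws under $P$ and $Q$ have squared distance at most $\xi/2$, for every $\pi$. By the triangle inequality in $\ell_2$, every trajectory function $f$ with values in $[0,B]$ satisfies
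$$\mathbb E_Q^\pi f\le2\,\mathbb E_P^\pi f+B\xi,\qquad\mathbb E_P^\pi f\le2\,\mathbb E_Q^\pi f+B\xi.\tag{A.1}$$
In particular, $\mathbb E_Q^\pi\sum_he(x_h)^2=O_*(\zeta)$.

Let $u_h=\bar V_h-V_h^\star$. The simulation lemma gives
$$|u_h(s)|\le H\max_\pi\mathbb E_Q^\pi\Big[\sum_{h'\ge h}e(x_{h'})\Bigm|s_h=s\Big].$$
One policy attains this maximum for all $s$. Switching to it at step $h$ and applying Cauchy–Schwarz shows that $\mathbb E_Q^\pi u_h(s_h)^2=O_*(\zeta)$ for every $\pi$.

**The Remaining Error is Second Order.** Put $d=r-\widehat r+(P-Q)\bar V_{h+1}$, so that $|d|\le He$. By the definitions,
$$d-\bar\Delta=-\Delta+(P-Q)u_{h+1}+\big(Qu_{h+1}-u_h(s)\big).$$
The last term telescopes under $Q$. Factoring $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ and applying Cauchy–Schwarz,
$$|(P-Q)u_{h+1}|\le e\Big(2\sqrt{Qu_{h+1}^2}+He\Big)\le(H+1)e^2+Qu_{h+1}^2.$$

Choose the polynomial $\Lambda$ large enough that every $x\in\mathcal X$ satisfies
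$$|d(x)|\le\frac1{128H},\qquad\mu(x)\ge4\xi,\qquad n\mu(x)\ge4\beta.\tag{A.2}$$
This is possible because $e(x)\le3/\sqrt\Lambda$ and $n\mu(x)\ge(\Lambda-1)\beta/2$ on $\mathcal X$. Outside $\mathcal X$ we have $\mu(x)=O_*(\zeta)$. By (6.1) and (A.1), every policy visits such triples with probability $O_*(\zeta)$ under $Q$. Hence, uniformly in $\pi$,
$$J(\pi):=\mathbb E_Q^\pi\sum_h(d\,\mathbf 1_{\mathcal X}-\bar\Delta)(x_h)=-u_1(s_1)-\mathbb E_Q^\pi\sum_h\Delta(x_h)+O_*(\zeta).\tag{A.3}$$

**The Queues Do Not Run Out.** Fix $x\in\mathcal X$, and let $U_t$ be the sum of $w^\pi(x)$, computed under $P$, over the first $t$ requested policies. Apply (3.1) with $\iota=\beta$ to the simulated and the real visits, up to the first abort. By (A.1), the demand after $t$ requests is at most $M(4U_t+2t\xi+\beta)$. By (A.2), the supply is at least
$$4MU_t+\tfrac12M(t+n)\mu(x)-\beta\ge M(4U_t+2t\xi+\beta).$$
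So an abort has probability at most $4SAHe^{-\beta}\le\delta/2$.

**Correctness.** Draw in advance an infinite i.i.d. sequence of pairs $(R,s')$ for each triple, and let the environment use it from step 4 onwards. A simulation that reads these sequences directly is exactly a run of $\mathfrak A$ on the kernel $Q$ with fixed reward laws. It succeeds with probability $1-\delta$, and it coincides with the actual run unless there is an abort.

Let $J'$ be defined like $J$, with $\bar\Delta$ replaced by $\min\{\bar\Delta,1/32\}$. Before clipping, each simulated reward has mean in $[1/4,3/4]$. Clipping therefore requires $|\widehat d-d\mathbf 1_{\mathcal X}|>1/16$, which has probability at most $\zeta$ by Hoeffding's inequality. The simulated value of $\pi$ is thus $H/2+4J'(\pi)+O_*(\zeta)$, and the output of $\mathfrak A$ maximizes $J'$ within $\epsilon/4+O_*(\zeta)$.

By (A.2), an action with $\bar\Delta>1/32$ has continuation value at most $-\frac1{32}+\frac1{128}$ for $J'$, while $\bar\pi$ has continuation value at least $-\frac1{128}$. So step 6 does not decrease $J'$. The resulting policy uses no such action, so $J(\widehat\pi)=J'(\widehat\pi)$. Since $J'\ge J$, the policy $\widehat\pi$ maximizes $J$ within $\epsilon/4+O_*(\zeta)$.

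In (A.3), compare $\widehat\pi$ with a policy that takes only actions with $\Delta=0$. This gives $\mathbb E_Q^{\widehat\pi}\sum_h\Delta(x_h)\le\epsilon/4+O_*(\zeta)$. By (A.1), $V^\star-V^{\widehat\pi}\le\epsilon/2+O_*(\zeta)$, which is at most $\epsilon$ for a suitable $\zeta=\epsilon/\mathrm{poly}(S,A,H)$. ∎

For Remark 4.1, the correctness argument applies to any candidate $Q$ and any PAC learner for it. Take $Q=\widehat P$ and the optimistic learner of Appendix B, with its logarithmic factor enlarged to reach confidence $1-\delta$. By (A.1), $\sqrt{\Phi(Q)}\le\sqrt{2\Phi(P)}+S\sqrt\xi\le2\sqrt{\Phi(P)}$ once $\zeta$ is small enough.

## B Proofs of Theorem 3 and Proposition 4

Write $\Phi=\Phi(P)$. By Cauchy–Schwarz over actions, every policy satisfies
$$\sum_x\sqrt{w^\pi(x)}\le H\sqrt{A\Phi}.\tag{B.1}$$

### B.1 Upper Bounds

**Optimism.** Let $\iota=\ln(40SAHK^2)$, and let $N_t(x)$ count the visits to $x$ before episode $t$. Play an optimal policy $\pi_t$ for the rewards $\widehat r+b_t$, where $b_t=\min\{1,\sqrt{\iota/N_t}\}$. Put $U_t=\sum_{t'\le t}w^{\pi_{t'}}$.

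With probability $1-1/(10K)$, we have $|\widehat r-r|\le b_t$ and $N_t\ge U_{t-1}/2-\iota$ throughout. Treating $U_t\le8\iota$ and $U_t>8\iota$ separately gives $b_t\le\sqrt{8\iota/U_t}$. The regret is therefore at most
$$2\sum_{t,x}w^{\pi_t}(x)b_t(x)\le4\sqrt{8\iota}\sum_x\sqrt{U_K(x)}\le12H\sqrt{A\Phi K\iota},$$
by (B.1). The policy with visitation vector $U_K/K$ is $\epsilon$-optimal for $K=\widetilde O(H^2A\Phi/\epsilon^2)$.

**Reward-Oblivious Exploration.** Let $\rho$ maximize $\sum_x\sqrt{w^\rho(x)}$. It visits every reachable triple, since the square root has infinite slope at zero. First-order optimality gives, for all $\pi$,
$$\sum_x\frac{w^\pi(x)}{\sqrt{w^\rho(x)}}\le\sum_x\sqrt{w^\rho(x)}\le H\sqrt{A\Phi}.$$
By (3.2), $\widetilde O(H^2A\Phi/\epsilon^2)$ episodes of $\rho$ estimate all policy values within $\epsilon/2$.

### B.2 Two Testing Lemmas

Fix a step $h$ attaining $\Phi$, and a learner that plays $T\ge1$ episodes and succeeds with probability $9/10$. All rewards below are Bernoulli. We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\gamma))\le3\gamma^2$ for $0\le\gamma\le1/4$.

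**Lemma B.1.** *Let $\pi$ be deterministic, and let $\gamma(s)\in[0,1/4]$ satisfy $\sum_sw_h^\pi(s)\gamma(s)=20\epsilon$. There is a prior on rewards under which the expected visit counts $n(s)$ at step $h$ satisfy*
$$\sum_sw_h^\pi(s)\gamma(s)^2\sqrt{n(s)}\ge2\epsilon\sqrt A.$$

*Proof.* Before step $h$, pay $1$ for the action of $\pi$ and $0$ otherwise. After step $h$, pay $0$. Independently for each $s$, let $z_s=\bot$ with probability $1/2$, and otherwise let $z_s$ be a uniform action. At $(h,s)$, action $z_s$ has mean $\frac12+\gamma(s)$ and all others have mean $\frac12$.

Deviating from $\pi$ before step $h$ loses $1$ and gains at most $1/4$. So the suboptimality of $\widehat\pi$ is at least
$$\ell=\sum_{s:z_s\ne\bot}w_h^\pi(s)\gamma(s)\big(1-\widehat\pi_h(z_s|s)\big).$$
We have $\ell\le20\epsilon$ always, and $\ell\le\epsilon$ with probability $9/10$. Hence $\mathbb E\ell\le3\epsilon$.

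Now compare the law given $z_s=a$ with the law given $z_s=\bot$. Under the latter, $s$ receives at most $2n(s)$ visits in expectation. Pinsker's inequality, averaged over $a$, gives
$$\mathbb E[\widehat\pi_h(z_s|s)\mid z_s\ne\bot]\le\frac1A+\gamma(s)\sqrt{3n(s)/A}.$$
Thus $\mathbb E\ell\ge5\epsilon-\frac12\sqrt{3/A}\sum_sw_h^\pi(s)\gamma(s)^2\sqrt{n(s)}$, and the claim follows. ∎

**Lemma B.2.** *Let $n(s)$ be the expected visit counts at step $h$ when all means at step $h$ are $1/2$ and all other rewards are $0$. If $\theta(s)\in[0,1/4]$ and $g:=\max_\pi\langle w_h^\pi,\theta\rangle\ge3\epsilon$, then $\sum_sn(s)\theta(s)^2\ge A/10$.*

*Proof.* In instance $a$, raise the mean of $(h,s,a)$ by $\theta(s)$ for every $s$. An $\epsilon$-optimal policy for this instance has $\sum_sw^{\widehat\pi}(h,s,a)\theta(s)\ge g-\epsilon>g/2$. Summed over $a$, these quantities total at most $g$, so the success events for different $a$ are disjoint. Pinsker's inequality, averaged over $a$, gives
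$$\frac9{10}\le\frac1A+\Big(\frac3{2A}\sum_sn(s)\theta(s)^2\Big)^{1/2}.$$
Since $A\ge2$, the claim follows. ∎

### B.3 Lower Bounds

Let $\rho(s)$ be the state distribution attaining $\Phi$ at step $h$, and let $F=\sqrt\Phi\ge1$. On reachable states, put $\kappa(s)=1/(F\sqrt{\rho(s)})$. First-order optimality gives $\langle\kappa,w_h^\pi\rangle\le1$ for all $\pi$. So under any prior,
$$\sum_s\kappa(s)n(s)\le T.\tag{B.2}$$

Write $\rho=\mathbb E\,w_h^\pi$ for a random deterministic policy $\pi$. Let $v^\pi$ be $w_h^\pi$ with its entries below $1/(16S^2)$ set to zero. Define
$$\Gamma_1=\max_\pi\sum_s\big(\kappa(s)v^\pi(s)^2\big)^{1/3},\qquad\Gamma_2=\sum_s\big(\kappa(s)\,\mathbb E\,v^\pi(s)^2\big)^{1/2},$$
where the maximum is over deterministic policies.

**The Cost of Acting.** Let $v=v^\pi$ attain $\Gamma_1$. Set $\gamma=(20\epsilon/\Gamma_1)(\kappa/v)^{1/3}$ on the support of $v$, and $\gamma=0$ elsewhere. Then $\langle v,\gamma\rangle=20\epsilon$, so $\gamma\le320S^2\epsilon\le1/4$. By Lemma B.1, Cauchy–Schwarz and (B.2),
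$$2\epsilon\sqrt A\le\sqrt T\Big(\sum_sv^2\gamma^4/\kappa\Big)^{1/2}=400\,\epsilon^2\sqrt T\,\Gamma_1^{-3/2}.$$
Thus $T\ge cA\Gamma_1^3/\epsilon^2$.

**The Cost of Choosing.** Take $n$ from Lemma B.2 and any $\pi$ with $v^\pi\neq0$. Every $\theta\ge0$ supported on the support of $v^\pi$ with $\langle v^\pi,\theta\rangle=3\epsilon$ satisfies the hypotheses of that lemma. This forces $n>0$ on the support. The choice $\theta\propto v^\pi/n$ then gives $\sum_sv^\pi(s)^2/n(s)\le90\epsilon^2/A$. Averaging over $\pi$ and using Cauchy–Schwarz with (B.2), we obtain $\Gamma_2^2\le90T\epsilon^2/A$.

**Combining the Two.** Let $\mathcal S'=\{s:\rho(s)\ge1/(8S^2)\}$. On this set $\mathbb Ev^\pi\ge\rho/2$, and $\sum_{\mathcal S'}\sqrt\rho\ge F/2$. Hölder's inequality gives $\mathbb Ev\le(\mathbb Ev^{2/3})^{3/4}(\mathbb Ev^2)^{1/4}$ at each state. Applying it again over states,
$$\Gamma_1^{3/5}\Gamma_2^{2/5}\ge\sum_s\kappa^{2/5}(\mathbb Ev^{2/3})^{3/5}(\mathbb Ev^2)^{1/5}\ge\sum_{s\in\mathcal S'}\kappa^{2/5}(\rho/2)^{4/5}=2^{-4/5}F^{-2/5}\sum_{s\in\mathcal S'}\rho^{3/5}.$$
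By the power mean inequality, the last sum is at least $S^{-1/5}(F/2)^{6/5}$. Therefore $\Gamma_1^3\Gamma_2^2\ge2^{-10}\Phi^2/S$, and so $\max\{\Gamma_1^3,\Gamma_2^2\}\ge\Phi/(32\sqrt S)$. This proves Theorem 3. ∎

**Reward-Oblivious Learners.** Here $n(s)$ is the same under every prior. Put $n'=n+T/S^2$. Since $n/T$ is an attainable state distribution, $\sum_s\sqrt{n'}\le2F\sqrt T$. By Cauchy–Schwarz, $\sum_s\rho/\sqrt{n'}\ge F/(2\sqrt T)$. So some deterministic $\pi$ has
$$Z:=\sum_s\frac{w_h^\pi(s)}{\sqrt{n'(s)}}\ge\frac F{2\sqrt T}.$$
Apply Lemma B.1 with $\gamma=20\epsilon/(Z\sqrt{n'})\le40S\epsilon\le1/4$. It gives $2\epsilon\sqrt A\le400\epsilon^2/Z$, so $T\ge cA\Phi/\epsilon^2$. This proves Proposition 4. ∎

## C Subsampling States

### C.1 Proof of Lemma 6.1

Let $Y_\ell(s)$ be the largest empirical mean at $(H,s)$ when each action is sampled $4^\ell$ times, and let $Y_{-1}=0$. The sub-Gaussian maximal inequality gives
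$$\mathbb E\big(Y_\ell(s)-V_H^\star(s)\big)^2\le C4^{-\ell}\log(2A).$$
Let $\ell_*$ be the first level at which this bound is at most $\epsilon^2/4$.

For each $0\le\ell\le\ell_*$, make $R_\ell=\lceil C(\ell_*+1)4^{\ell_*-\ell}\rceil$ independent draws of $(\rho,X_1,\dots,X_m)$. For each draw, play $\rho$ with a uniform last action until every pair $(X_i,a)$ has $4^\ell$ fresh samples. Record $Y_\ell(X_i)-Y_{\ell-1}(X_i)$ for every $i$. The estimate for $i$ is the sum over levels of the averages of these records.

The expectation telescopes to $\mathbb E_{s\sim p_i}Y_{\ell_*}(s)$, which is within $\epsilon/2$ of the target. The variance is at most $\sum_\ell C4^{-\ell}\log(2A)/R_\ell$, which is at most $\epsilon^2/16$ when the constant in $R_\ell$ is large enough. By Chebyshev's inequality, the error is at most $\epsilon$ with probability $3/4$. Medians over $O(\log(m/\delta))$ repetitions are then accurate for all $i$ with probability $1-\delta/2$.

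By (3.1) and a union bound, with probability $1-\delta/2$ every draw at level $\ell$ finishes within $\widetilde O(AB4^\ell)$ episodes. Impose this as a cap. The total is $\widetilde O(AB\sum_\ell R_\ell4^\ell)=\widetilde O(AB/\epsilon^2)$. ∎

### C.2 Proof of Lemma 6.2

**Matching Moments.** Let $J=\lceil\log k\rceil$ and $Z=(X-J)/J$, where $X\sim\mathrm{Bin}(2J,1/2)$. Condition on the parity of $X$. For any $f$, the two conditional means of $f(X)$ differ by $2\cdot4^{-J}$ times the forward difference of $f$ of order $2J$ at $0$. So the two conditional laws of $Z$ share all moments of order below $2J$.

The second difference of $f(j)=(j-J)_+$ is the indicator of $j=J-1$. Hence the two conditional means of $Z_+$ differ by
$$\frac{2\cdot4^{-J}}J\binom{2J-2}{J-1}\ge g:=\frac1{4J^2}.$$
Call the two laws $\nu_0$ and $\nu_1$, where $\nu_1$ has the larger mean of $Z_+$.

**The Priors.** Put $\eta=6\epsilon/g$, which is at most $1/4$ for large $k$. At step $1$, action $0$ pays $1$. In cell $(i,j)$, action $0$ pays $\mathrm{Ber}(\frac12)$ and action $1$ pays $\mathrm{Ber}(\frac12+\eta Z_{ij})$. All other rewards are $0$. The probe branch is worth at most $3/4$ and the row branch at least $3/2$.

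Under $\Pr_0$, the prior in the statement, the $Z_{ij}$ are i.i.d. from $\nu_0$. Under $\Pr_i$, row $i$ uses $\nu_1$ instead.

The optimal value of row $i$ is $\frac32+\frac\eta k\sum_j(Z_{ij})_+$. Except with probability $2me^{-kg^2/8}\le0.01$, every row average is within $g/4$ of its mean. Under $\Pr_i$, row $i$ then beats every other option by $3\epsilon$, so an $\epsilon$-optimal policy selects it with probability at least $2/3$. Let $O_i$ be the event that the returned policy selects row $i$ with probability above $1/2$. These events are disjoint.

**Lightly Sampled Rows Look Alike.** Let $n_0=\lfloor1/(4\eta^2)\rfloor$. Encode the first $n_0$ rewards of action $1$ in a cell as signs $\sigma_t$. Their density with respect to fair coins is $\mathbb E\prod_t(1+2\eta Z\sigma_t)$. By Parseval's identity, the squared $L_2$ distance between the densities under $\nu_0$ and $\nu_1$ is
$$\sum_{j\ge2J}\binom{n_0}j(2\eta)^{2j}\big(\mathbb E_{\nu_1}Z^j-\mathbb E_{\nu_0}Z^j\big)^2\le\sum_{j\ge2J}\frac4{j!}\le\frac8{(2J)!}.$$
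So these rewards can be coupled under $\Pr_0$ and $\Pr_i$ to agree in all $k$ cells of row $i$, except with probability $k\sqrt{2/(2J)!}\le0.01$.

Call a row *exposed* if one of its cells is visited more than $n_0$ times by episode $\min(\tau,T)$. Let $E_i$ be the event that $\tau\le T$, row $i$ is not exposed, and $O_i$ fails. This event depends on the means in row $i$ only through the coupled rewards. Thus $\Pr_0[E_i]\le\Pr_i[E_i]+0.01\le0.22$. Averaging over $i$,
$$\Pr\nolimits_0[\tau\le T]\le0.22+\frac1m+\frac{\mathbb E_0[\#\text{ exposed rows}]}m.\tag{C.1}$$

**Counting Exposed Rows.** For $\phi:[m]\to\mathbb Z_k$, let $N(\phi)$ count the episodes up to $\min(\tau,T)$ that end in a cell of the form $(i,\phi(i))$. Episode $t$ does so with conditional probability at most $\lambda(\pi_t)$. Hence $\mathbb E_0\exp(N(\phi)-2\sum_t\lambda(\pi_t))\le1$. Summing over the $k^m$ maps $\phi$ and using Jensen's inequality,
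$$n_0\,\mathbb E_0[\#\text{ exposed rows}]\le\mathbb E_0\max_\phi N(\phi)\le2\,\mathbb E_0\sum_t\lambda(\pi_t)+m\ln k.$$
Since $\epsilon\le1/k$ and $k$ is large, $n_0\ge c/(\epsilon^2\log^4k)\ge100\ln k$. Substituting into (C.1) proves the lemma. ∎

## D Proofs of the Separations

### D.1 Proof of Theorem 5

**Upper Bound.** Play each of the $2q$ lines $\widetilde O(1/\epsilon^2)$ times to estimate the reward it collects before step $H$. Then apply Lemma 6.1 with $p_i$ uniform on row $i$: let $\rho$ select a uniformly random column $j$, and take $X_i=(i,j)$ and $B=q$. Do the same with rows and columns exchanged.

This gives the optimal value of every line within $\epsilon/4$. Select the line with the largest estimate. By (3.2), $\widetilde O(q/\epsilon^2)$ further episodes estimate both means in each of its cells within $\epsilon/4$. The greedy policy on this line is $\epsilon$-optimal.

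**Lower Bound.** Every policy has $\lambda(\pi)\le1/q+\Pr_\pi[\text{probe}]$, and each probe episode costs at least $3/4$ in regret. Lemma 6.2 with $\tau=T=K$ gives
$$\frac Kq+\frac43(C_1K^\alpha+C_2)\ge\frac{cq}{\epsilon^2\log^4q}.$$
If $K>q^2/\epsilon^2$, we are done. Otherwise the regret term is $o(\epsilon^{-2})$ as $\epsilon\to0$, and the bound follows. ∎

### D.2 Proof of Theorem 6

A Label Cover instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a possibly partial map $f_e:\Sigma\to\Sigma$ for each edge. Its value is the largest fraction of edges $e=(u,v)$ with $f_e(\ell(u))=\ell(v)$, over all labelings $\ell$. Put $m=|E||\Sigma|$. We use the following statements about distinguishing value $1$ from value at most $\omega$.

1. It is NP-hard for $\omega=(\log m)^{-\gamma}$, for every $\gamma>0$ (Dinur and Steurer, 2014, Corollary 1.4).
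2. It is NP-hard under quasi-polynomial reductions for $\omega=2^{-(\log m)^{1-\gamma}}$, for every $\gamma>0$ (the PCP theorem with Raz, 1998).
3. The Projection Games Conjecture (Moshkovitz, 2015) implies that it is NP-hard for $\omega=m^{-\gamma}$, for some $\gamma>0$.

**MDP Construction.** Make $|\Sigma|\deg(v)$ copies of each $v\in V$. These $m$ copies are the rows. Let $k=m^2$ and identify $\Sigma$ with a subset of $\mathbb Z_k$. The probe branch runs as follows.

1. The agent chooses a shift $b\in\mathbb Z_k$.
2. With probability $1-1/m$, it moves to an absorbing sink. Otherwise it moves to a state $(b,u)$, where $u$ has probability $p_u=\deg(u)/|E|$.
3. The agent chooses a label $\ell\in\Sigma$.
4. The environment draws a uniform edge $e=(u,v)$ at $u$ and a uniform copy $i$ of $v$. The agent arrives in cell $(i,f_e(\ell)+b)$, or in the sink if $f_e(\ell)$ is undefined.

Each random move is part of the last transition of the preceding tree. This row kernel can be built in polynomial time. It has $m^3\le S\le Cm^3$ and $H\le\log S+4$.

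**Value 1 Implies $L(P,\epsilon)=\widetilde O(m^2/\epsilon^2)$.** Play the uniformly random policy for $T=\widetilde O(k/\epsilon^2)$ episodes, and apply (3.2) with $\iota=C\ln(SAHT)$. We bound the contribution of one step to the error in the value of a deterministic policy.

- Triples in the row tree, the waiting chains, the shift tree and the sink are visited with probability at least $c/k$. They contribute $O(\sqrt{\iota k/T})$.
- Triples in the label tree of $(b,u)$ are visited with probability at least $cp_u/(km|\Sigma|)$. A deterministic policy uses a single shift, so they contribute at most a constant times
$$\sum_u\frac{p_u}m\sqrt{\frac{\iota km|\Sigma|}{Tp_u}}\le\sqrt{\frac{\iota k|\Sigma||U|}{mT}}\le\sqrt{\frac{\iota k}T}.$$
- Triples at cells are visited with probability at least $c/(mk)$, through the row branch. A probe policy reaches a cell with probability at most $1/m$, so for such policies they contribute $O(\sqrt{\iota k/T})$.

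We therefore know within $\epsilon/8$ the value of every probe policy, and the reward that every row policy collects before step $H$.

Next, fix a labeling $\ell$ that satisfies all edges. The learner may depend on $P$, so it may use $\ell$. Let $\rho$ choose a uniformly random shift $b$ and play the label $\ell(u)$ at $(b,u)$. For a copy $i$ of $v$, put $X_i=(i,\ell(v)+b)$, which is uniform on row $i$.

Under $\rho$, each row is reached with probability $1/m^2$, and row $i$ is always entered at $X_i$. Lemma 6.1 with $B=m^2$ estimates the last-step value of every row within $\epsilon/8$, using $\widetilde O(m^2/\epsilon^2)$ episodes.

Select the probe policy or row path with the largest estimate. If it is a row path, learn its $k$ cells with $\widetilde O(k/\epsilon^2)$ further episodes, as in Appendix D.1. The result is $\epsilon$-optimal.

**Value at Most $\omega$ Forces Slow Learning.** Fix $\phi:[m]\to\mathbb Z_k$. The probability of ending in a cell of the form $(i,\phi(i))$ is maximized by a deterministic policy. For a row policy it equals $1/k$.

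For a probe policy with shift $b$, label each $v$ by $\phi(i)-b$ for a uniformly random copy $i$ of $v$. The probability in question is $1/m$ times the expected fraction of satisfied edges, so it is at most $\omega/m$.

Thus $\lambda(\pi)\le\max\{1/m^2,\omega/m\}$ for every $\pi$. Let $\epsilon\le1/m^2$. By Lemma 6.2, under its prior, a learner with error probability at most $1/5$ stops within
$$T_0=\frac{c\,m^2\min\{m,1/\omega\}}{\epsilon^2\log^4m}$$
episodes with probability at most $1/3$. In particular, $L(P,\epsilon)>T_0$.

**The Reduction.** Suppose an efficient learner is $R$-competitive. Take $\epsilon=m^{-c_3}$, with $c_3\ge2$ large enough that $S^{c_1}\epsilon^{-c_2}\le\epsilon^{-2}$. Sample rewards from the prior of Lemma 6.2, simulate the learner for at most $T_0$ episodes, and accept if it stops. This takes randomized time $\mathrm{poly}(m)$.

If the value is at most $\omega$, we accept with probability at most $1/3$. If the value is $1$, the learner stops within $R(S)\,m^2\,\mathrm{polylog}(m)/\epsilon^2$ episodes with probability at least $4/5$. This is at most $T_0$ whenever
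$$R(S)\,\mathrm{polylog}(m)\le\min\{m,1/\omega\}.$$
Since $S=\Theta(m^3)$, the three hardness statements, with suitably chosen exponents, give the three parts of the theorem.

Finally, the values of $L(P,\epsilon)$ in the two cases differ by a factor of at least $\min\{m,1/\omega\}/\mathrm{polylog}(m)$. This gives the claim about approximation. ∎
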